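\documentclass[12pt]{article}

\usepackage[a4paper, total={6.8in, 10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Rh}{R_{\textnormal{h}}}
\newcommand{\Ce}{C_{\textnormal{e}}}
\newcommand{\Cb}{C_{\textnormal{b}}}
\newcommand{\CGP}{C_{\textnormal{GP}}}
\newcommand{\RGP}{R_{\textnormal{GP}}}
\newcommand{\rhoh}{\rho_{\textnormal{h}}}
\newcommand{\dB}{d_{\textnormal{B}}}
\newcommand{\Hb}{H_{\textnormal{b}}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}

\begin{document}

\title{State-Dependent Channels with Message-Cognizant Help\\ to the Encoder Only}
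\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A helper that knows the message and, noncausally, the state sequence sends a rate-limited description to the encoder but not to the decoder. For the Gaussian channel whose noise is the state, the capacity is found in closed form at every help rate and signal-to-noise ratio, and feedback is shown to increase it at every positive help rate. For almost every state-dependent discrete memoryless channel, single-letter formulas are derived for the capacity at all help rates below a positive channel-dependent threshold, and for the least help rate that attains the Gel'fand-Pinsker capacity.
\end{abstract}

\section{Introduction and Main Results}

We consider a state-dependent channel with a helper that knows the message, sees the whole state sequence in advance, and sends a rate-limited description to the encoder. The decoder gets no description. Without help this is an ordinary memoryless channel, and with unlimited help it is the channel of Gel'fand and Pinsker~\cite{GP}. We ask what lies in between, and how much help it takes to reach the upper end.

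When the decoder gets the description too, the capacity was found by Lapidoth, Wang, and Yan, both for the state-dependent discrete memoryless channel (SD-DMC)~\cite{LWY} and for the Gaussian channel~\cite{LWYG}. When only the encoder gets it, Lapidoth and Wang solved the causal case~\cite[Theorem~4]{LW}. For the noncausal case, Khina and Merhav~\cite{KM} showed that on the infinite-bandwidth Gaussian channel a message-cognizant helper can outperform a message-oblivious one, whose gain equals the help rate~\cite{LM}. Zaidi et al.~\cite{ZSPV} gave bounds for a related relay channel, in which an informed source describes channel inputs to an uninformed relay. Message-oblivious descriptions of the state go back to Heegard and El~Gamal~\cite{HE}.

The difficulty lies in the converse. If $M$ is the message and $T$ the description, then
\begin{equation}
I(M;Y^n)=I(M,T;Y^n)-I(T;Y^n|M).
\end{equation}
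The first term can be treated as in~\cite{LWY}. The second has to be bounded from \emph{below}: one must show that useful help cannot be concealed from the receiver. We do so by drawing a second description from the posterior given $(M,Y^n)$ and comparing it with the first. Conditionally independent copies are a known device, for example in the work of Zhang and Yeung~\cite{ZY}.

We solve the Gaussian problem completely. For generic SD-DMCs we determine an initial segment of the capacity curve and the point where the curve saturates. The capacity of a general SD-DMC at the intermediate help rates remains open.

\subsection{Problem Formulation}

An SD-DMC has finite alphabets $\set X$, $\set S$, $\set Y$, each with at least two elements, and a law $W(y|x,s)$. The states are IID with a positive PMF $Q_S$ and are independent of the message $M$, which is uniform over $e^{nR}$ values. Logarithms are natural, and we ignore rounding. A code of blocklength~$n$ consists of a helper, an encoder, and a decoder,
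\begin{equation}
T=h(S^n,M),\qquad X^n=f(M,T),\qquad \hat M=g(Y^n),
\end{equation}
where $T$ takes at most $e^{n\Rh}$ values. The capacity $\Ce(\Rh)$ is the supremum of the rates $R$ at which $\Pr[\hat M\ne M]$ can be made to vanish as $n\to\infty$. We write $\Cb(\Rh)$ for the capacity when $g$ may also depend on~$T$.

On the Gaussian channel $Y_k=X_k+Z_k$, the state is the noise $Z^n$, which is IID $\set N(0,\sigma^2)$. We require $\E[\|X^n\|^2\,|\,M=m]\le nP$ for every $m$ and set $A=P/\sigma^2>0$. With $\rhoh=\sqrt{1-e^{-2\Rh}}$, Theorem~1 of~\cite{LWYG} states that
\begin{equation}
\Cb(\Rh)=\Rh+\frac12\log\bigl(1+A+2\rhoh\sqrt A\bigr),\label{eq:CbG}
\end{equation}
with or without feedback, where feedback allows $X_k$ to depend also on $Y^{k-1}$.

\subsection{Main Results}

\begin{theorem}\label{thm:gauss}
On the Gaussian channel, for all $A>0$ and $\Rh\ge0$,
\begin{equation}
\Ce(\Rh)=\Rh+\max_{0\le\rho\le\rhoh}\frac12\log\Bigl(\bigl(1+A+2\rho\sqrt A\bigr)(1-\rho^2)\Bigr).\label{eq:CeG}
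\end{equation}
With feedback the capacity is \eqref{eq:CbG}, which is strictly larger whenever $\Rh>0$.
\end{theorem}

\begin{proof}
See Sections~\ref{sec:achG} and~\ref{sec:convG}.
\end{proof}

For the SD-DMC we need two single-letter quantities. A \emph{strategy} is a mapping $u\colon\set S\to\set X$. The set of strategies is $\set U$, and an input $x$ is identified with a constant strategy. The Gel'fand-Pinsker capacity is
\begin{equation}
\CGP=\max_{Q_{U|S}}I(U;Y)-I(U;S),\qquad U\in\set U,\quad X=U(S).\label{eq:GP}
\end{equation}
Allowing an arbitrary finite $U$ and an arbitrary $Q_{X|U,S}$ gives the same maximum~\cite{GP,EK}. Helper and encoder together form a Gel'fand-Pinsker encoder, so $\Ce(\Rh)\le\CGP$.

\begin{definition}
Let
\begin{align}
G(\Rh)&=\max_{Q_{X|S}\colon I(X;S)\le\Rh}I(X;Y)-I(X;S),\\
\RGP&=\min\ I(V;S)+H(X|V).\label{eq:RGP}
\end{align}
The minimum is over all $Q_{U|S}$ that attain the maximum in \eqref{eq:GP} and all $Q_{V|U}$ with $|\set V|\le|\set U|$. Here $(S,U,V)\sim Q_SQ_{U|S}Q_{V|U}$ and $X=U(S)$.
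\end{definition}

\begin{proposition}\label{prop:G}
The function $G$ is concave and continuous, and $\Cb(\Rh)=G(\Rh)+\Rh$.
\end{proposition}

\begin{proof}
Let $\tilde U-(X,S)-Y$ be a Markov chain in which $X$ is a function of $\tilde U$. Then $I(\tilde U;Y|X)\le I(\tilde U;S|X)$, so
\begin{equation}
I(\tilde U;Y)-I(\tilde U;S)\le I(X;Y)-I(X;S)\quad\text{and}\quad I(X;S)\le I(\tilde U;S).\label{eq:merge}
\end{equation}
By~\cite{LWY}, $\Cb(\Rh)-\Rh$ is the maximum of $I(U;Y|V)-I(U;S|V)$ over finite $U,V$ such that $V$ is independent of $S$, $X$ is a function of $(U,V)$, and $I(U;S|V)\le\Rh$. Applying \eqref{eq:merge} to $\tilde U=(U,V)$ shows that $U=X$ and a constant $V$ are optimal. Applying it to the pair formed by $X$ and a time-sharing variable gives concavity. Continuity at zero follows from compactness.
\end{proof}

Let $w=\min_{x,s,y}W(y|x,s)$, and let $\bar W_x=\sum_sQ_S(s)W(\cdot|x,s)$ be the rows of the averaged channel. With $\dB(P,P')=-\log\sum_y\sqrt{P(y)P'(y)}$ denoting the Bhattacharyya distance, let $\beta=\min_{x\ne x'}\dB(\bar W_x,\bar W_{x'})$.

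\begin{theorem}\label{thm:low}
Suppose that $w>0$ and $\beta>0$. If the left derivative of $G$ at $\Rh>0$ is at least $(8/\beta)\log(1/w)$, then
\begin{equation}
\Ce(\Rh)=G(\Rh)=\Cb(\Rh)-\Rh.\label{eq:low}
\end{equation}
For fixed alphabets and $Q_S$, and for Lebesgue-almost every $W$, there is an $R_1>0$ such that these hypotheses hold for all $\Rh\in(0,R_1]$.
\end{theorem}

\begin{proof}
See Sections~\ref{sec:achD} and~\ref{sec:convlow}. The last claim is proved in Appendix~\ref{app:generic}, which also gives an explicit sufficient condition on~$W$.
\end{proof}

\begin{theorem}\label{thm:sat}
Suppose that $w>0$ and that, for each $s$, the PMFs $W(\cdot|x,s)$, $x\in\set X$, are distinct. Then $\Ce(\Rh)=\CGP$ if, and only if, $\Rh\ge\RGP$.
\end{theorem}

\begin{proof}
See Sections~\ref{sec:achD} and~\ref{sec:convsat}.
\end{proof}

The hypotheses of Theorem~\ref{thm:sat} also hold for almost every~$W$.

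\subsection{Discussion}\label{sec:disc}

\emph{Gaussian channel.} The maximand in \eqref{eq:CeG} is concave, and the best $\rho$ is $\min\{\rhoh,\rho^\star\}$, where
\begin{equation}
\rho^\star=\frac{\sqrt{(1+A)^2+12A}-(1+A)}{6\sqrt A}.
\end{equation}
While $\rhoh\le\rho^\star$, all the help is spent on aligning the input with the noise, and $\Ce=\Cb-\Rh$ as in \eqref{eq:low}. After that the capacity grows with slope one. A message-oblivious helper attains $\Rh+\frac12\log(1+A)$~\cite{LM}. For fixed $\Rh>0$ and $A\to0$ this is $\Rh+A/2+o(A)$, whereas $\Ce=\Rh+A+o(A)$. In this limit, knowledge of the message is worth a doubling of the power.

\bigskip

\emph{Memory with stuck cells~\cite{KT,HE}.} Let $X\in\{\pm1\}$ and $S\in\{0,\pm1\}$, with $Q_S(1)=Q_S(-1)=p/2$ and $0<p<1/2$. The output is $X$ if $S=0$ and is $S$ otherwise. Here $w=0$, but the method still applies. Let $\Hb$ be the binary entropy function. We show in Section~\ref{sec:convlow} that
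\begin{equation}
\Ce(\Rh)=\log2-\Hb(p\delta)-\Rh\quad\text{for}\quad\Rh=p\bigl(\log2-\Hb(\delta)\bigr),\quad p\le\delta\le\tfrac12.\label{eq:stuck}
\end{equation}
The same rate is achievable for every $\delta\in[0,1/2]$, and at $\Rh=p\log2$ it reaches $\CGP=(1-p)\log2$. For $p=0.01$, formula \eqref{eq:stuck} covers more than $91\%$ of the interval $[0,p\log2]$.

\bigskip

\emph{The saturation rate.} Choosing $V=U$ in \eqref{eq:RGP} gives $I(U,X;S)$, the cost of describing both the Gel'fand-Pinsker codeword and the input. Choosing $V$ constant gives $H(X)$, the cost of describing only the input. By Theorem~\ref{thm:sat}, nothing is better than describing a coarse version of the codeword and then the input.

For example, let $Y=X\oplus S\oplus Z$ be binary, where $Z$ is Bernoulli$(\zeta)$, $0<\zeta<1/2$, and is unknown to the helper. Here $\CGP=\log2-\Hb(\zeta)$. Since $I(U;Y)-I(U;S)=I(U;Y|S)-I(U;S|Y)$, optimality forces $(U,Y)$ to be independent of~$S$. Hence $U(s)\oplus s$ does not depend on $s$, and $H(X|V)\ge H(X|U)=H(S)$. Thus $\RGP=H(S)$. The helper needs the full entropy of the state, even as $\zeta\to1/2$ and the capacity tends to zero.

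\section{Achievability}

\subsection{The SD-DMC}\label{sec:achD}

We show that, on every SD-DMC and for all $Q_{U|S}$ and $Q_{V|U}$,
\begin{equation}
I(V;S)+H(X|V)\le\Rh\quad\Longrightarrow\quad\Ce(\Rh)\ge I(U;Y)-I(U;S).\label{eq:ach}
\end{equation}
This gives the direct part of Theorem~\ref{thm:sat}. With $V=U=X$ it gives $\Ce\ge G$. The scheme combines two-layer Gel'fand-Pinsker coding with the idea, used in~\cite{ZSPV}, of describing the input rather than the state.

Assume first that the constraint in \eqref{eq:ach} is strict, and let $\epsilon>0$ be small. For each message $m$, draw $e^{n(I(V;S)+\epsilon)}$ words $v^n(m,t)$ IID according to $Q_V$. For each of these, draw $e^{n(I(U;S|V)+\epsilon)}$ words $u^n(m,t,l)$ through $Q_{U|V}$.

The helper looks for $(t,l)$ such that $v^n(m,t)$, $u^n(m,t,l)$, and $s^n$ are jointly typical. By the covering lemma~\cite{EK} it succeeds with probability tending to one. It computes $x_k=u_k(s_k)$. The sequence $x^n$ is jointly typical with $v^n(m,t)$, so it is one of at most $e^{n(H(X|V)+\epsilon)}$ sequences determined by $(m,t)$. The helper sends $t$ and the index of $x^n$ among these, and the encoder transmits~$x^n$.

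The decoder looks for the unique message that has some $u$-word jointly typical with $y^n$. The chosen word passes this test with probability tending to one. Each word of another message is IID according to $Q_U$ and independent of $Y^n$. Since $I(V;S)+I(U;S|V)=I(U;S)$, the error probability vanishes if $R+I(U;S)+3\epsilon<I(U;Y)$.

If the constraint holds with equality and $\Rh>0$, use the scheme on a fraction $1-\epsilon$ of the block. If $\Rh=0$, then $X$ is a function of $V$ and is independent of $S$. By \eqref{eq:merge} with $\tilde U=(U,V)$, the claimed rate is then at most $I(X;Y)$, which requires no help.

\subsection{The Gaussian Channel}\label{sec:achG}

The case $\Rh=0$ is classical. Otherwise fix $0\le\rho<\rhoh$, and let $r=-\frac12\log(1-\rho^2)$ and $0<\epsilon<\Rh-r$. The scheme has two parts.

The first is the alignment scheme of~\cite{LWYG}, with a decoder that searches over the descriptions as well. For each message draw $e^{n(r+\epsilon)}$ independent codewords uniformly on the sphere of radius $\sqrt{nP}$. A cap of half-angle $\phi\in(0,\pi/2]$ has probability $e^{n(\log\sin\phi+o(1))}$. With probability tending to one, the helper can therefore name a codeword of the message whose angle with $Z^n$ has cosine at least $\rho$. The angle $\alpha$ between this codeword and $Y^n$ then satisfies, in probability,
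\begin{equation}
\cot\alpha\ge\frac{\sqrt A+\rho}{\sqrt{1-\rho^2}}-o(1),\quad\text{so}\quad-\log\sin\alpha\ge\frac12\log\bigl(1+A+2\rho\sqrt A\bigr)+r-o(1).
\end{equation}
The decoder outputs the message of the codeword nearest to $Y^n$. The codewords of other messages are independent of $Y^n$. By the union bound, all rates below $\frac12\log(1+A+2\rho\sqrt A)-\epsilon$ are achieved.

The second part converts the remaining help into data, using one more channel use, at time~$0$. It adapts the modular construction of \cite[Section~4]{LWYG}. To convey a number $i\in\{0,\dots,K-1\}$, the helper sends $t=(i-\lfloor KZ_0/\sqrt P\rfloor)\bmod K$, and the encoder transmits $X_0=t\sqrt P/K$. Then
\begin{equation}
\lfloor KY_0/\sqrt P\rfloor\bmod K=i.\label{eq:pipe}
\end{equation}
Taking $K=e^{n(\Rh-r-\epsilon)}$ and letting $i$ be part of the message adds $\Rh-r-\epsilon$ to the rate. Letting $\epsilon\to0$ and optimizing over $\rho$ gives \eqref{eq:CeG}.

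With feedback, start from a code that approaches \eqref{eq:CbG} with help to both terminals. Use \eqref{eq:pipe} with $K=e^{n\Rh}$ and with $i$ equal to that code's description. Both terminals compute $i$ from $Y_0$ and then run the code. Hence \eqref{eq:CbG} is achievable.

\section{Converse}

Boldface letters denote sequences. A divergence that involves conditional PMFs is averaged over the conditioning variables. By Fano's inequality, reliable codes satisfy $nR\le I(M;Y^n)+o(n)$.

\subsection{The Gaussian Channel}\label{sec:convG}

In this subsection $h$ denotes differential entropy. Since $\bX$ is a function of $(M,T)$, and $T$ is a function of $(M,\bZ)$, we have $h(\bY|M,T)=h(\bZ|M,T)=h(\bZ)-H(T|M)$. Therefore
\begin{equation}
I(M;\bY)=h(\bY)-h(\bZ)+H(T|M)-I(T;\bY|M).\label{eq:Gid}
\end{equation}
Let $\rho=\max\bigl\{0,\E\langle\bX,\bZ\rangle/(n\sigma\sqrt P)\bigr\}$. Bounding $\E\|\bY\|^2$ gives
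\begin{equation}
h(\bY)-h(\bZ)\le\frac n2\log\bigl(1+A+2\rho\sqrt A\bigr).\label{eq:Gout}
\end{equation}

Draw $T'$ from $P_{T|M,\bY}$, conditionally independently of $(T,\bZ)$ given $(M,\bY)$, and let $\bX'=f(M,T')$. Then $(M,T',\bY)$ has the same law as $(M,T,\bY)$. In particular $\E\langle\bX',\bY\rangle=\E\langle\bX,\bY\rangle$ and $\E\|\bX'\|^2=\E\|\bX\|^2$. Substituting $\bZ=\bY-\bX$,
\begin{equation}
\E\langle\bX',\bZ\rangle-\E\langle\bX,\bZ\rangle=\E\|\bX\|^2-\E\langle\bX',\bX\rangle=\frac12\E\|\bX-\bX'\|^2\ge0.
\end{equation}
So the resampled input is at least as well aligned with the noise as the true one. With $c=\rho\sigma/\sqrt P$ it follows that $\E\|\bZ-c\bX'\|^2\le n\sigma^2(1-\rho^2)$. Hence
\begin{align}
I(T;\bY|M)=I(T';\bY|M)&\ge I(T';\bZ|M)=I(M,T';\bZ)\notag\\
&\ge h(\bZ)-h(\bZ-c\bX')\ge-\frac n2\log(1-\rho^2).\label{eq:Gleak}
\end{align}
The left-hand side is at most $H(T|M)\le n\Rh$, so $\rho\le\rhoh$. Inserting \eqref{eq:Gout} and \eqref{eq:Gleak} in \eqref{eq:Gid} proves the converse for \eqref{eq:CeG}.

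With feedback, \eqref{eq:CbG} is an upper bound because it holds even when the decoder knows~$T$. For $\Rh>0$ it exceeds \eqref{eq:CeG}, as one sees by treating $\rho=0$ and $\rho>0$ separately. This proves Theorem~\ref{thm:gauss}.

\subsection{Optimality Conditions}

Both converses for the SD-DMC use the following lemma. For a PMF $\theta$ on $\set X\times\set S$, let $\theta_S$ be its $S$-marginal and $\theta W$ the output PMF it induces. For a strategy $u$ and a PMF $\pi$ on $\set S$, let $\theta_{u,\pi}$ be the law of $(u(S),S)$ when $S\sim\pi$. Let $W_u(y|s)=W(y|u(s),s)$. A sequence in a subscript denotes the corresponding product.

\begin{lemma}\label{lem:dual}
Let $w>0$, and consider either of two cases:
\begin{enumerate}
\item[(i)] $\lambda\ge0$, $\Theta$ consists of all $\theta_{x,\pi}$ with $x\in\set X$, and $F=\max_{r\ge0}\{G(r)-\lambda r\}$;
\item[(ii)] $\lambda=0$, $\Theta$ consists of all PMFs on $\set X\times\set S$, and $F=\CGP$.
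\end{enumerate}
There are a PMF $Q\ge w$ on $\set Y$ and a function $a$ on $\set S$ with mean zero under $Q_S$ such that
\begin{equation}
\Psi(\theta)\triangleq D(\theta W\|Q)-(1+\lambda)D(\theta_S\|Q_S)-\sum_s\theta_S(s)a(s)\le F,\qquad\theta\in\Theta.\label{eq:dual}
\end{equation}
For each strategy $u$, the maximum $\psi_u$ of $\pi\mapsto\Psi(\theta_{u,\pi})$ is attained at a unique PMF $\pi_u$, which is positive. With
\begin{equation}
\omega_u=\pi_uW_u,\qquad\ell_u(s)=\sum_yW_u(y|s)\log\frac{\omega_u(y)}{Q(y)},\qquad j_u(s)=\log\frac{\pi_u(s)}{Q_S(s)},\label{eq:lj}
\end{equation}
we have
\begin{equation}
\ell_u(s)-(1+\lambda)j_u(s)=\psi_u+a(s),\qquad s\in\set S.\label{eq:kkt}
\end{equation}
For every sequence $\mathbf u$ of strategies and every PMF $P_{\bS}$,
\begin{equation}
D(P_{\bS}W_{\mathbf u}\|\omega_{\mathbf u})\le(1-w)\,D(P_{\bS}\|\pi_{\mathbf u}).\label{eq:sdpi}
\end{equation}
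In case~(i), $Q_S$ is a convex combination of the PMFs $\pi_x$, $x\in\set X$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:dual}.
\end{proof}

\subsection{Low Help Rates}\label{sec:convlow}

Condition on $M=m$, so that $\bS$ is IID and $\bX$ is a function of $\bS$. Let $Q$ and $\{\pi_x\}$ be positive PMFs for which the $\omega_x$ of \eqref{eq:lj} are positive. Define
\begin{equation}
\Delta_S=D(P_{\bS|\bX}\|\pi_{\bX}),\qquad\Delta_Y=D(P_{\bY|\bX}\|\omega_{\bX}).
\end{equation}
By data processing, $\Delta_Y\le\Delta_S$. Moreover,
\begin{align}
H(\bX)&=I(\bX;\bS)=\Delta_S+\sum_k\E\,j_{X_k}(S_k),\label{eq:HX}\\
D(P_{\bY}\|Q^n)&=\Delta_Y+\sum_k\E\,\ell_{X_k}(S_k)-H(\bX)+H(\bX|\bY).
\end{align}
Together these give, for every $\lambda$,
\begin{equation}
D(P_{\bY}\|Q^n)-\lambda H(\bX)=\sum_k\E\bigl[\ell_{X_k}(S_k)-(1+\lambda)j_{X_k}(S_k)\bigr]+H(\bX|\bY)+\Delta_Y-(1+\lambda)\Delta_S.\label{eq:main}
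\end{equation}
The term $H(\bX|\bY)$ is the part of the help that is concealed from the receiver. The next lemma bounds it linearly in the two divergences, which is what makes an exact result possible.

\begin{lemma}\label{lem:resample}
If $\log\bigl(\pi_x(s)/\pi_{x'}(s)\bigr)\le\dB(\omega_x,\omega_{x'})$ for all $x,x',s$, then
\begin{equation}
H(\bX|\bY)\le\Delta_S+\Delta_Y.
\end{equation}
\end{lemma}

\begin{proof}
Draw $\bX'$ from $P_{\bX|\bY}$, conditionally independently of $(\bX,\bS)$ given $\bY$. Then $(\bX,\bX',\bY)$ and $(\bX',\bX,\bY)$ have the same law, and
\begin{equation}
H(\bX|\bY)=H(\bX|\bY,\bX')=H(\bX|\bX')-I(\bX;\bY|\bX').\label{eq:r1}
\end{equation}
Let $B=\sum_k\E\,\dB(\omega_{X_k},\omega_{X'_k})$.

To bound the first term, draw $\bX''$ from $P_{\bX'|\bX}$, conditionally independently of $\bS$ given $\bX$. Since $\bX$ is a function of $\bS$,
\begin{align}
H(\bX|\bX')=H(\bX|\bX'')=I(\bX;\bS|\bX'')&\le D(P_{\bS|\bX,\bX''}\|\pi_{\bX''})\notag\\
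&=\Delta_S+\sum_k\E\log\frac{\pi_{X_k}(S_k)}{\pi_{X''_k}(S_k)}\le\Delta_S+B.\label{eq:r2}
\end{align}
For the second term, the symmetry between $\bX$ and $\bX'$ gives
\begin{equation}
I(\bX;\bY|\bX')+\Delta_Y=D(P_{\bY|\bX,\bX'}\|\omega_{\bX'})=D(P_{\bY|\bX,\bX'}\|\omega_{\bX}).
\end{equation}
By Jensen's inequality, $D(\mu\|P)+D(\mu\|P')\ge2\dB(P,P')$ for all PMFs $\mu,P,P'$. Also, $\dB$ is additive over products. Averaging the last two divergences thus yields
\begin{equation}
I(\bX;\bY|\bX')\ge B-\Delta_Y.\label{eq:r3}
\end{equation}
Insert \eqref{eq:r2} and \eqref{eq:r3} in \eqref{eq:r1}.
\end{proof}

We now prove the converse part of Theorem~\ref{thm:low}. Let $L=\log(1/w)$, and let $\lambda\ge8L/\beta$ be the left derivative of $G$ at $\Rh$. Since $\beta\le L$, we have $\lambda\ge2$. Apply case~(i) of Lemma~\ref{lem:dual}. By concavity, $F=G(\Rh)-\lambda\Rh$.

We check the hypothesis of Lemma~\ref{lem:resample}. The entries of $\omega_x$ and $Q$ lie in $[w,1]$, so $|\ell_x|\le L$. By \eqref{eq:kkt}, the values of $s\mapsto\log(\pi_x(s)/\pi_{x'}(s))$ then lie in an interval of length
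\begin{equation}
\kappa=\frac{4L}{1+\lambda}\le\frac\beta2.
\end{equation}
This interval contains zero because $\pi_x$ and $\pi_{x'}$ both sum to one. Hence $\pi_x\le e^\kappa\pi_{x'}$. Since $Q_S$ is a mixture of the $\pi_{x'}$, we get $\pi_x\le e^\kappa Q_S$ and $\omega_x\le e^\kappa\bar W_x$. For $x\ne x'$ it follows that $\dB(\omega_x,\omega_{x'})\ge\beta-\kappa\ge\kappa$, as required.

The sum in \eqref{eq:main} is at most $nF$, by \eqref{eq:kkt} and because $\psi_x\le F$ and $\E\,a(S_k)=0$. By Lemma~\ref{lem:resample}, the remaining terms total at most $2\Delta_Y-\lambda\Delta_S\le0$. Averaging over the messages,
\begin{equation}
I(M;\bY)\le D(P_{\bY|M}\|Q^n)\le nF+\lambda H(\bX|M)\le n(F+\lambda\Rh).\label{eq:finish}
\end{equation}
The right-hand side is $nG(\Rh)$, which proves \eqref{eq:low}.

\bigskip

\emph{Proof of \eqref{eq:stuck}.} Let $\pi_x(0)=1-p$, $\pi_x(x)=p(1-\delta)$, and $\pi_x(-x)=p\delta$. If $X$ is uniform and $S\sim\pi_X$, then $S\sim Q_S$, $I(X;S)=\Rh$, and $I(X;Y)=\log2-\Hb(p\delta)$. So the rate in \eqref{eq:stuck} is achievable.

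For the converse we may assume $p\le\delta<1/2$, since $\delta=1/2$ means no help. Let $Q$ be uniform, and define $\lambda$ by
\begin{equation}
\frac{1-p\delta}{p\delta}=\Bigl(\frac{1-\delta}{\delta}\Bigr)^{1+\lambda}.
\end{equation}
Then $\lambda\ge1$, because $\delta(1-p\delta)\ge p(1-\delta)^2$. With this $\lambda$, the quantity $\ell_x(s)-(1+\lambda)j_x(s)$ does not depend on $x$. The sum in \eqref{eq:main} therefore equals $nF$, where $F=\log2-\Hb(p\delta)-(1+\lambda)\Rh$. To obtain \eqref{eq:finish}, it now suffices to show that $H(\bX|\bY)\le\Delta_S$.

Let $\bX'$ be as in Lemma~\ref{lem:resample}. If $Y_k=1$, then $S_k\in\{0,1\}$, and $X_k=-1$ implies $S_k=1$. In that case
\begin{equation}
\operatorname{Cov}(X_k,S_k|\bY)=-2\Pr[X_k=-1|\bY]\,\Pr[S_k=0|\bY]\le0,
\end{equation}
and the case $Y_k=-1$ is symmetric. Hence $\E[X'_kS_k]\ge\E[X_kS_k]$. Now $j_x(s)$ is a function of $s$ plus a positive multiple of $xs$. Using \eqref{eq:HX},
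\begin{equation}
I(\bX;\bY)=I(\bX';\bY)\ge I(\bX';\bS)\ge\sum_k\E\,j_{X'_k}(S_k)\ge\sum_k\E\,j_{X_k}(S_k)=H(\bX)-\Delta_S,
\end{equation}
which is the required bound.

\subsection{The Saturation Rate}\label{sec:convsat}

Suppose that $\Ce(\Rh)=\CGP$, and write $C=\CGP$. There is then a sequence of codes with help rate $\Rh$ and
\begin{equation}
I(M;Y^n)\ge nC-o(n).\label{eq:good}
\end{equation}
We shall extract from these codes a sequence of strategies given which the states are almost independent. A single-letter lower bound on $H(X^n|M)$ will follow.

Apply case~(ii) of Lemma~\ref{lem:dual}. Let $\set K=\{u\colon\psi_u=C\}$ and $\theta_u=\theta_{u,\pi_u}$. We claim that
\begin{equation}
\{\theta\colon\Psi(\theta)=C\}=\{\theta_u\colon u\in\set K\}.\label{eq:contact}
\end{equation}
Any $\theta$ is a mixture of the PMFs $\theta_{u,\theta_S}$, obtained by drawing the values $u(s)$ independently from $\theta_{X|S=s}$. For fixed $\theta_S$, the function $\Psi$ is strictly convex in $\theta W$. So if $\Psi(\theta)=C$, every $u$ in the mixture lies in $\set K$ and has $\pi_u=\theta_S$, and all of them induce the same output PMF. In particular $\theta_S$ is positive. If some $\theta_{X|S=s}$ were not a point mass, the mixture would contain two strategies that differ only at $s$. Their output PMFs would differ, by the hypothesis of the theorem. This proves \eqref{eq:contact}.

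For random sequences over a fixed finite alphabet, write $\mathbf A\approx\mathbf B$ if their expected Hamming distance is $o(n)$. By Fano's inequality, $H(\mathbf A|\mathbf B)$ and $H(\mathbf B|\mathbf A)$ are then $o(n)$.

\medskip

\emph{Step 1: The strategies.} Let $\vartheta_k$ be the conditional PMF of $(X_k,S_k)$ given $J_k=(M,Y^{k-1},S_{k+1}^n)$. Telescoping gives
\begin{equation}
H(S^n|M)-H(Y^n|M)=\sum_k\bigl(H(S_k|J_k)-H(Y_k|J_k)\bigr).\label{eq:tele}
\end{equation}
Since $S^n$ is IID given $M$ and $\E\,a(S_k)=0$, this can be rewritten as
\begin{equation}
D(P_{Y^n|M}\|Q^n)=\sum_k\E\,\Psi(\vartheta_k).
\end{equation}
The right-hand side is at most $nC$, and the left-hand side equals $I(M;Y^n)+D(P_{Y^n}\|Q^n)$. By \eqref{eq:good}, for some positive $\epsilon_n\to0$,
\begin{equation}
n(C-\epsilon_n)\le D(P_{Y^n|M}\|Q^n)\le nC,\qquad D(P_{Y^n}\|Q^n)=o(n).\label{eq:tight}
\end{equation}

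The nonnegative deficits $C-\E\,\Psi(\vartheta_k)$ thus sum to at most $n\epsilon_n$. This holds for every ordering of the coordinates. Averaged over all orderings, one of the last $\lceil n\sqrt{\epsilon_n}\rceil$ positions has deficit at most $\sqrt{\epsilon_n}$. We can fix the set $\set B$ of coordinates following that position so that this bound persists. Then $|\set B|=o(n)$. Let $\set A$ be the complement of $\set B$, and let $N=(M,S_{\set B})$. If $\vartheta'_k$ is the conditional PMF of $(X_k,S_k)$ given $(N,Y_{\set A\setminus\{k\}})$, we have shown that
\begin{equation}
\frac1{|\set A|}\sum_{k\in\set A}\E\bigl[C-\Psi(\vartheta'_k)\bigr]\le\sqrt{\epsilon_n}.
\end{equation}

From now on, boldface sequences and sums are indexed by $\set A$. Given $N$, the sequence $\bS$ is IID and determines $\bX$. Let $U_k$ be the $u\in\set K$ that minimizes $\|\vartheta'_k-\theta_u\|_1$, with ties broken by a fixed rule. By \eqref{eq:contact}, continuity of $\Psi$, and compactness, $\sum_k\E\|\vartheta'_k-\theta_{U_k}\|_1=o(n)$. Writing $\bU(\bS)$ for the sequence with entries $U_k(S_k)$, we conclude that
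\begin{equation}
\bX\approx\bU(\bS).\label{eq:XU}
\end{equation}
Note that $U_k$ is a function of $(N,Y_{\set A\setminus\{k\}})$. So $Y_k$ has PMF $W(\cdot|X_k,S_k)$ given $(U_k,X_k,S_k)$.

\medskip

\emph{Step 2: The states given the outputs.} Let $\nu(s|u,y)=\pi_u(s)W_u(y|s)/\omega_u(y)$, which is bounded away from zero. For any sequences $\hat\bU$ of strategies and $\hat\bY$ of outputs, define
\begin{equation}
\Gamma(\hat\bU,\hat\bY)=D\Bigl(P_{\bS|N,\hat\bU,\hat\bY}\Big\|\prod_k\nu(\cdot|\hat U_k,\hat Y_k)\Bigr)=-H(\bS|N,\hat\bU,\hat\bY)-\sum_k\E\log\nu(S_k|\hat U_k,\hat Y_k).\label{eq:Gamma}
\end{equation}
Let $H_0=|\set A|H(S)+\sum_kH(Y_k|X_k,S_k)$, which equals $H(\bS,\bY|N)$. Since $\bU$ is a function of $(N,\bY)$, we have $H(\bS|N,\bU,\bY)=H_0-H(\bY|N)$. By \eqref{eq:XU}, the note that follows it, and \eqref{eq:kkt},
\begin{align}
-\sum_k\E\log\nu(S_k|U_k,Y_k)&=H_0+\sum_k\E\bigl[\ell_{U_k}(S_k)-j_{U_k}(S_k)+\log Q(Y_k)\bigr]+o(n)\notag\\
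&=H_0+nC+\sum_k\E\log Q(Y_k)+o(n).
\end{align}
Because $|\set B|=o(n)$, it follows from \eqref{eq:tight} that
\begin{equation}
\Gamma(\bU,\bY)=nC-D(P_{Y^n|M}\|Q^n)+o(n)=o(n).\label{eq:G0}
\end{equation}

\medskip

\emph{Step 3: Resampling the channel noise.} Represent the channel as $y=\varphi(x,s,\xi)$, with $\xi$ uniform on $[0,1]$. With fresh IID $\xi_k$, set
\begin{equation}
Y'_k=\varphi(X_k,S_k,\xi_k),\qquad\tilde Y_k=\varphi(U_k(S_k),S_k,\xi_k).
\end{equation}
Then $\tilde\bY\approx\bY'$. Compute $\bU'$ from $(N,\bY')$ by the rule that gives $\bU$ from $(N,\bY)$. Then $(N,\bS,\bU',\bY')$ has the same law as $(N,\bS,\bU,\bY)$. We show that $\bU\approx\bU'$.

Given $(N,\bY)$, the sequence $\tilde\bY$ is the response of the memoryless channel $W_{\bU}$ to $\bS$. Let $\nu_k$ be the PMF on $\set S$ proportional to $\pi_{U_k}(s)W_{U_k}(Y_k|s)W_{U_k}(\tilde Y_k|s)$. Its entries are at least $c=w^2\min_{u,s}\pi_u(s)>0$. By the chain rule,
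\begin{equation}
D\Bigl(P_{\bS|N,\bY,\tilde\bY}\Big\|\prod_k\nu_k\Bigr)\le\Gamma(\bU,\bY)=o(n).
\end{equation}
Conditioning also on $\bY'$ raises the left-hand side by $I(\bS;\bY'|N,\bY,\tilde\bY)\le H(\bY'|\tilde\bY)=o(n)$. Let $\set F=(N,\bY,\tilde\bY,\bY')$. The divergence from a product is at least the sum of the marginal divergences, so Pinsker's inequality gives $\sum_k\E\|P_{S_k|\set F}-\nu_k\|_1=o(n)$.

Both $U_k$ and $U'_k$ are functions of $\set F$. If they differ, they differ at some state, and $\nu_k$ gives that state probability at least $c$. Hence
\begin{equation}
c\sum_k\Pr[U_k\ne U'_k]\le\sum_k\Pr\bigl[U_k(S_k)\ne U'_k(S_k)\bigr]+o(n)=o(n),
\end{equation}
where the last step uses $\bU(\bS)\approx\bX\approx\bU'(\bS)$.

\medskip

\emph{Step 4: The states given the strategies.} We now have $(\bU,\tilde\bY)\approx(\bU',\bY')$. By the second expression in \eqref{eq:Gamma} and by \eqref{eq:G0},
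\begin{equation}
\Gamma(\bU,\tilde\bY)=\Gamma(\bU',\bY')+o(n)=o(n).
\end{equation}
Given $(N,\bU,\bS)$, the PMF of $\tilde\bY$ is exactly $W_{\bU}(\cdot|\bS)$. The chain rule and \eqref{eq:sdpi} therefore give
\begin{equation}
\Gamma(\bU,\tilde\bY)=D(P_{\bS|N,\bU}\|\pi_{\bU})-D(P_{\tilde\bY|N,\bU}\|\omega_{\bU})\ge w\,D(P_{\bS|N,\bU}\|\pi_{\bU}).
\end{equation}
So the last divergence is $o(n)$.

Marton's inequality~\cite{Marton} states that a PMF on $n$-tuples at divergence $D$ from a product PMF can be coupled with it at expected Hamming distance at most $\sqrt{nD/2}$. Applying it given $(N,\bU)$ and using Jensen's inequality, we obtain a sequence $\hat\bS\approx\bS$ whose conditional PMF given $(N,\bU)$ is $\pi_{\bU}$. Let $\hat\bX=\bU(\hat\bS)$. Then $\hat\bX\approx\bX$.

\medskip

\emph{Step 5: The help rate.} We finish with the entropy characterization argument of K\"orner and Marton~\cite{KMa}. Let $V_k=\bigl(N,(\hat X_i)_{i<k},(\hat S_i)_{i>k}\bigr)$. Telescoping as in \eqref{eq:tele},
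\begin{align}
n\Rh\ge H(\bX|N)&=|\set A|H(S)+H(\hat\bX|N)-H(\hat\bS|N)+o(n)\notag\\
&=\sum_k\bigl(H(S)-H(\hat S_k|V_k)+H(\hat X_k|V_k)\bigr)+o(n).\label{eq:rate}
\end{align}
Let $K$ be uniform on $\set A$ and independent of everything else, and set $V=(K,V_K)$, $U=U_K$, $\hat S=\hat S_K$, and $\hat X=U(\hat S)$. Given $(V,U)$, the PMF of $\hat S$ is $\pi_U$. By the support lemma~\cite[Appendix~C]{EK}, we can replace $V$ by a variable with at most $|\set U|$ values while keeping this property, the PMF of $U$, and the value of $H(\hat X|V)-H(\hat S|V)$.

Pass to a subsequence along which the PMF of $(V,U)$ converges. In the limit $\hat S\sim Q_S$, because $\hat\bS\approx\bS$. The output PMF induced by $(\hat X,\hat S)$ is $Q$ in the limit. Indeed, $(\hat\bX,\hat\bS)\approx(\bX,\bS)$, and by \eqref{eq:tight} the average marginal of $Y^n$ tends to $Q$. Under the limiting law, then,
\begin{equation}
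I(U;Y)-I(U;\hat S)=\E\,\Psi(\theta_U)=\CGP.
\end{equation}
This law is feasible in \eqref{eq:RGP}, and \eqref{eq:rate} gives $\Rh\ge I(V;\hat S)+H(\hat X|V)\ge\RGP$. This proves Theorem~\ref{thm:sat}.

\appendix

\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

For a finitely supported probability measure $\mu$ on $\Theta$, let
\begin{equation}
\Phi(\mu)=H\Bigl(\int\theta W\,d\mu\Bigr)-\int\bigl(H(\theta W)+(1+\lambda)D(\theta_S\|Q_S)\bigr)\,d\mu.
\end{equation}
This is bounded and concave in $\mu$. Its supremum $\gamma(q)$ subject to $\int\theta_S\,d\mu=q$ is therefore a finite concave function of the PMF $q$.

When $q=Q_S$, we have $\Phi(\mu)=I(\tilde U;Y)-(1+\lambda)I(\tilde U;S)$, where $\tilde U\sim\mu$ specifies the conditional law of $(X,S)$. Hence $\gamma(Q_S)=F$, and the supremum is attained by some $\mu^\star$. This follows from \eqref{eq:merge} in case~(i) and from \eqref{eq:GP} in case~(ii). Let $Q=\int\theta W\,d\mu^\star$.

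Since $Q_S$ is positive, $\gamma$ has a supporting hyperplane there: $\gamma(q)\le F+\sum_sq(s)a(s)$, where $a$ has mean zero under $Q_S$. With $\delta_\theta$ the point mass at $\theta$,
\begin{equation}
\Phi\bigl((1-\epsilon)\mu^\star+\epsilon\delta_\theta\bigr)\le F+\epsilon\sum_s\theta_S(s)a(s),
\end{equation}
with equality at $\epsilon=0$. The derivative of the left-hand side at $\epsilon=0$ is $D(\theta W\|Q)-(1+\lambda)D(\theta_S\|Q_S)-F$. This gives \eqref{eq:dual}.

We prove \eqref{eq:sdpi} for arbitrary positive PMFs $\pi_u$. Each $W_u$ is a mixture of a channel with uniform output, with weight $w$, and another channel. So the output sequence can be generated from $(\set E,S_{\set E})$, where the random set $\set E$ contains each index independently with probability $1-w$. By data processing, the chain rule, and convexity,
\begin{equation}
D(P_{\bS}W_{\mathbf u}\|\omega_{\mathbf u})\le\E\sum_{k\in\set E}D\bigl(P_{S_k|(S_i)_{i\in\set E,\,i<k}}\big\|\pi_{u_k}\bigr)\le(1-w)\sum_kD(P_{S_k|S^{k-1}}\|\pi_{u_k}).
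\end{equation}
The last sum is $D(P_{\bS}\|\pi_{\mathbf u})$.

Since $w>0$, the function $D(\pi W_u\|Q)$ is smooth in $\pi$ on the whole simplex, while $-D(\pi\|Q_S)$ has infinite inward derivative at the boundary. Any maximizer $\pi_u$ of $\Psi(\theta_{u,\pi})$ is thus positive and stationary. Stationarity means that $\ell_u-(1+\lambda)j_u-a$ is constant, and averaging under $\pi_u$ shows that the constant is $\psi_u$. This is \eqref{eq:kkt}. It implies
\begin{equation}
\Psi(\theta_{u,\pi})=\psi_u+D(\pi W_u\|\omega_u)-(1+\lambda)D(\pi\|\pi_u)\le\psi_u-w\,D(\pi\|\pi_u),
\end{equation}
so the maximizer is unique.

Finally, $\int\Psi\,d\mu^\star=F$, so $\Psi=F$ on the support of $\mu^\star$. In case~(i), every point of this support is therefore of the form $\theta_{x,\pi_x}$, and $Q_S$ is a mixture of the $\pi_x$.

\section{Proof of the Last Claim of Theorem~\ref{thm:low}}\label{app:generic}

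Almost every $W$ has $w>0$ and $\beta>0$, which we now assume. Let $Q_X$ achieve the capacity $G(0)>0$ of the averaged channel, let $Q^\star$ be the resulting output PMF, and define
\begin{equation}
\bar\ell(x,s)=\sum_yW(y|x,s)\log\frac{\bar W_x(y)}{Q^\star(y)}.
\end{equation}
The sufficient condition is that, on $(\operatorname{supp}Q_X)\times\set S$, the function $\bar\ell$ is not the sum of a function of $x$ and a function of~$s$.

Assume this condition. Take expectations under $Q_XQ_S$, and let $\tilde\ell=\bar\ell-\E[\bar\ell|X]-\E[\bar\ell|S]+\E\,\bar\ell$. Then $\E[\tilde\ell\,\bar\ell]=\E[\tilde\ell^2]>0$. For small $\epsilon>0$, the PMF $Q_XQ_S(1+\epsilon\tilde\ell)$ has marginals $Q_X$ and $Q_S$, and it gives
\begin{equation}
I(X;S)=O(\epsilon^2),\qquad I(X;Y)=G(0)+\epsilon\,\E[\tilde\ell^2]+O(\epsilon^2).
\end{equation}
So $G(r)-G(0)\ge c\sqrt r$ for some $c>0$ and all small $r$. Since $G$ is concave and continuous, its left derivative tends to infinity as $r\downarrow0$. This gives the required $R_1$.

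It remains to show that the condition holds almost everywhere. Fix the averaged channel, and with it $Q_X$ and $Q^\star$. Since $G(0)>0$, the support of $Q_X$ contains two inputs $x\ne x'$, and $\log(\bar W_x/Q^\star)$ is not constant. Fix states $s\ne s'$. If the condition fails, then
\begin{equation}
\bar\ell(x,s)-\bar\ell(x,s')=\bar\ell(x',s)-\bar\ell(x',s').\label{eq:aff}
\end{equation}
This is an affine equation on the channels $W$ with the given average. To see that it is nontrivial, take a vector $v$ on $\set Y$ that sums to zero and is not orthogonal to $\log(\bar W_x/Q^\star)$. Add $v/Q_S(s)$ to $W(\cdot|x,s)$ and subtract $v/Q_S(s')$ from $W(\cdot|x,s')$. This preserves the average and changes only the left-hand side of \eqref{eq:aff}. So the exceptional channels form a null set for each average, and Fubini's theorem completes the proof.

\begin{thebibliography}{99}

\bibitem{GP} S.~I. Gel'fand and M.~S. Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inf. Theory}, vol.~9, no.~1, pp.~19--31, 1980.

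\bibitem{LWY} A.~Lapidoth, L.~Wang, and Y.~Yan, ``State-dependent channels with a message-cognizant helper,'' arXiv:2311.08220, 2023.

\bibitem{LWYG} A.~Lapidoth, L.~Wang, and Y.~Yan, ``Message-cognizant assistance and feedback for the Gaussian channel,'' arXiv:2310.15768, 2023.

\bibitem{LW} A.~Lapidoth and L.~Wang, ``State-dependent DMC with a causal helper,'' arXiv:2304.12687, 2023.

\bibitem{KM} A.~Khina and N.~Merhav, ``Modulation and estimation with a helper,'' arXiv:2309.04277, 2023.

\bibitem{LM} A.~Lapidoth and G.~Marti, ``Encoder-assisted communications over additive noise channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~11, pp.~6607--6616, 2020.

\bibitem{ZSPV} A.~Zaidi, S.~Shamai (Shitz), P.~Piantanida, and L.~Vandendorpe, ``Bounds on the capacity of the relay channel with noncausal state at the source,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~5, pp.~2639--2672, 2013.

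\bibitem{HE} C.~Heegard and A.~El~Gamal, ``On the capacity of computer memory with defects,'' \emph{IEEE Trans. Inf. Theory}, vol.~29, no.~5, pp.~731--739, 1983.

\bibitem{ZY} Z.~Zhang and R.~W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~4, pp.~1440--1452, 1998.

\bibitem{EK} A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.

\bibitem{KT} A.~V. Kuznetsov and B.~S. Tsybakov, ``Coding in a memory with defective cells,'' \emph{Probl. Peredachi Inf.}, vol.~10, no.~2, pp.~52--60, 1974.

\bibitem{Marton} K.~Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, no.~3, pp.~445--446, 1986.

\bibitem{KMa} J.~K\"orner and K.~Marton, ``Images of a set via two channels and their role in multi-user communication,'' \emph{IEEE Trans. Inf. Theory}, vol.~23, no.~6, pp.~751--761, 1977.

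\end{thebibliography}

\end{document}
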